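\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Tsallis Actor Flows:\\ The Entropic Indices That Give Global Convergence in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which entropic indices allow a maximum entropy actor to find a globally optimal policy when actions are continuous.
We study the \textit{Tsallis actor flow}, the continuous-time form of the reparameterized actor update with an exact critic and an unrestricted policy class.
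On smooth Markov decision processes with $d$-dimensional actions and a tuned entropy coefficient, the flow finds an $\eps$-optimal policy in time polynomial in $1/\eps$ if and only if the index $q>0$ satisfies $1-2/d\le q<1$.
In the interior of this window, the worst-case time is $\Theta(\eps^{-(2-q)/(1-q)})$.
The upper bound is polynomial in the horizon, is independent of the number of states, and needs no concavity of the action value.
In contrast, the Shannon-Gibbs entropy ($q=1$) needs time exponential in $1/\eps$, however its coefficient is annealed.
For $q>1$ and for $q<1-2/d$, the actor can stay at a suboptimal local maximum forever.
\end{abstract}

\section{Introduction}

Maximum entropy reinforcement learning (RL) is a standard approach to continuous control.
In the soft actor-critic method \cite{sac}, an action is written as a function of noise, and each sampled action is moved along the gradient of the action value plus an entropy bonus.
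Since this move is local, the bonus has to carry probability from a poor local maximum of the action value to a better one.
Whether it can do so, and how quickly, is a basic question about exploration by entropy.

Lee et al.\ \cite{lee} replaced the Shannon-Gibbs (SG) entropy by the Tsallis entropy with an index $q>0$.
They proved that policy iteration converges for every $q$, using an improvement step that maximizes over all distributions at once.
Their reparameterized actor, on the other hand, was sensitive to $q$ in experiments, and the choice of the index was left open.

With an unrestricted policy class, the reparameterized update becomes a Wasserstein gradient flow \cite{richemond,zhang,pfau}.
For the SG entropy, linear convergence of this flow at a fixed coefficient $\alpha$ was recently obtained in \cite{zhu,siska}.
When the action value is not concave, however, the log-Sobolev constant which governs such rates can be exponentially small in $1/\alpha$.
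The same obstacle restricts simulated annealing \cite{hks} and the analysis of mean-field Langevin dynamics \cite{chizat} to logarithmic cooling.

Several works on minimizing a fixed function suggest that other kinds of noise can do better.
Tsallis and Stariolo \cite{gsa} proposed annealing with heavy tails.
Engquist et al.\ \cite{engquist} obtained algebraic rates by making the noise depend on the objective value.
Closest to our work, Bolte et al.\ \cite{bolte} studied annealing by nonlinear diffusion, with a penalty that is a power at small densities and quadratic at large ones.
They proved the required functional inequality in dimension one and conjectured it more generally.

In this paper, we classify all entropic indices in all action dimensions.
Let $T_q(\eps)$ be the worst-case time which the flow needs, with the best constant coefficient, to find an $\eps$-optimal policy of the \emph{unregularized} problem.
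We prove the following for small $\eps$.

\begin{center}
\begin{tabular}{lll}
\toprule
Entropic index $q>0$ & $T_q(\eps)$ & Behavior\\
\midrule
$q<1-2/d$ & $\infty$ & mass collapses onto a local maximum\\
$q=1-2/d$ & $\eps^{-\Theta(1)}$ & global convergence\\
$1-2/d<q<1$ & $\Theta\big(\eps^{-(2-q)/(1-q)}\big)$ & global convergence\\
$q=1$ & $\exp\big(\tilde\Theta(1/\eps)\big)$ & exponentially slow escape\\
$q>1$ & $\infty$ & the modes disconnect\\
\bottomrule
\end{tabular}
\end{center}

To our knowledge, these are the first global guarantees for Wasserstein policy gradient that are polynomial in $1/\eps$ and the horizon for general smooth action values.
The exponent grows linearly with $d$, and we show that this growth is unavoidable for every entropy of the form $-\int\varphi(\pi)$.

Our analysis does not rely on a functional inequality for the target policy.
We show that the \emph{current} policy regularizes itself: $\sqrt{\alpha\pi^{q-1}}$ stays Lipschitz, uniformly in time and in $\alpha$, however the critic moves.
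The proof uses Bernstein's method, and a related gradient estimate for fast diffusion without drift is due to Zhu \cite{xzhu}.
We then prove that this one property yields gradient domination with a polynomial constant.

\section{Background}

In this section, we define the control problem, the Tsallis entropy, and the flow.

\subsection{Markov Decision Processes with Continuous Actions}

We consider a Markov decision process (MDP) with a finite state space of any size, a reward $r(s,a)\in[0,1]$, a transition probability $P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$.
Let $H\triangleq1/(1-\gamma)$.
The action space is the torus $\TT^d=\mathbb{R}^d/\mathbb{Z}^d$, which has volume one.
A box $[-1,1]^d$ is covered by squashing each coordinate with $x\mapsto\cos2\pi x$, which preserves the optimal value.
Gradients and unmarked integrals are taken over actions.
We write $|\cdot|$ for the Euclidean norm of a tensor and $|x-y|$ for the distance on $\TT^d$.

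For $\beta\ge1$, an MDP is \textit{$\beta$-smooth} if $r$ and $P$ are infinitely differentiable in $a$ and
\[
|\nabla^jr(s,a)|\le\beta,\qquad \sum_{s'}|\nabla^jP(s'|s,a)|\le\beta\qquad(j=1,2,3).
\]
A policy assigns a density $\pi(\cdot|s)$ to each state.
Its unregularized value is $V^\pi$, and $V^\star\triangleq\sup_\pi V^\pi$.
By continuity, $V^\star$ is also the optimal value over deterministic policies.
A \textit{bandit} is an MDP with one state.

\subsection{Tsallis Entropy}

We follow the conventions of \cite{lee}:
\[
\ln_qx\triangleq\frac{x^{q-1}-1}{q-1},\qquad
\exp_qx\triangleq[1+(q-1)x]_+^{\frac1{q-1}},\qquad
S_q(\pi)\triangleq-\int\pi\ln_q\pi,
\]
with the usual logarithm and exponential at $q=1$.
By Jensen's inequality, $S_q\le0$, with equality for the uniform density.
For a coefficient $\alpha>0$, the value $V^\pi_\alpha$ is obtained by adding $\alpha S_q(\pi(\cdot|s))$ to the reward at $s$.
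We set $V^\star_\alpha\triangleq\sup_\pi V^\pi_\alpha$ and $Q^\pi_\alpha(s,a)\triangleq r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_\alpha(s')$.

When $0<q<1$, we use the notation
\begin{equation}\label{eq:pressure}
\theta\triangleq\frac1{1-q},\qquad \tau\triangleq(\theta-1)\alpha,\qquad p\triangleq\tau\pi^{q-1},\quad\text{so that}\quad\pi=(\tau/p)^\theta .
\end{equation}
The function $p$ is called the \textit{pressure}.
Note that $S_q=\theta\int\pi^q-\theta\ge-\theta$ and $-\alpha q\ln_q\pi=p-\tau$.
The condition $q>1-2/d$ reads $\theta>d/2$.

\subsection{Tsallis Actor Flow}

At each state, the actor of \cite{lee} ascends $\int Q\pi+\alpha S_q(\pi)$ by moving its samples.
If the samples move with velocity $v(a)$, this objective changes at the rate $\int\pi\,v\cdot\nabla\xi$, where $\xi\triangleq Q-\alpha q\ln_q\pi$.
Hence the gradient with respect to the sampled actions is $v=\nabla\xi$.

\begin{definition}
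A \textit{schedule} is a smooth, positive, nonincreasing function $t\mapsto\alpha_t$.
The \textit{Tsallis actor flow} starts from $\pi_0\equiv1$ and follows, at every state,
\begin{equation}\label{eq:flow}
\partial_t\pi_t=-\dv(\pi_t\nabla\xi_t)=\alpha_t\Delta\pi_t^q-\dv(\pi_t\nabla Q_t),
\end{equation}
where $Q_t\triangleq Q^{\pi_t}_{\alpha_t}$.
We write $V_t\triangleq V^{\pi_t}_{\alpha_t}$ and $\err(t)\triangleq\max_s\big(V^\star(s)-V^{\pi_t}(s)\big)$.
\end{definition}

Equation (\ref{eq:flow}) is a porous medium equation for $q>1$ and a fast diffusion equation for $q<1$, in the gradient flow form of Otto \cite{otto}.
For a function $Q$ and a density $\pi$, define the \textit{dissipation} and the \textit{local gap} by
\[
D\triangleq\int\pi|\nabla\xi|^2,\qquad
G\triangleq\sup_{\pi'}\Big[\int Q\pi'+\alpha S_q(\pi')\Big]-\Big[\int Q\pi+\alpha S_q(\pi)\Big].
\]
Their values along the flow are denoted by $D_t(s)$ and $G_t(s)$.

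\begin{prop}[Policy Improvement]\label{prop:basic}
For every $\beta$-smooth MDP, every $q>0$, and every schedule, the flow has a unique smooth positive solution for all $t\ge0$. It satisfies
\[
\partial_tV_t(s)\ge D_t(s),\qquad 0\le V_t\le V^{\pi_t}\le H,\qquad|\nabla^jQ_t|\le\beta H\quad(j=1,2,3).
\]
\end{prop}

\begin{definition}
Fix $d$, $\gamma$, and $\beta$. The \textit{learning time} of the index $q$ is
\[
T_q(\eps)\triangleq\sup_{\beta\text{-smooth MDPs}}\ \inf_{\text{constant }\alpha>0}\ \inf\{t:\err(t)\le\eps\}.
\]
\end{definition}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,q,\gamma,\beta$ and may change from line to line.
All proofs are given in the appendices.

\section{Bandit with a Moving Reward}

We first look at a single state.
There the critic acts as a reward which changes over time, so we allow $Q_t$ in (\ref{eq:flow}) to be any smooth function of $(t,a)$.
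We assume only that, for some $L\ge1$,
\begin{equation}\label{eq:assume}
0<q<1,\qquad \pi_0\equiv1,\qquad(\theta-1)\alpha_0\le1,\qquad|\nabla^2Q_t|\le L,\qquad|\nabla^3Q_t|\le L.
\end{equation}

\begin{theorem}[Self-Regularization]\label{thm:lip}
Assume (\ref{eq:assume}) and $\theta>d/2$. For every schedule, a smooth positive solution of (\ref{eq:flow}) satisfies
\[
|\nabla\sqrt{p_t}|^2\le Z\triangleq\frac{3d\theta L}{2\theta-d}\qquad\text{for all }t\ge0.
\]
\end{theorem}

The bound involves neither $\alpha$ nor $\partial_tQ_t$.
Since $\min p_t\le\tau$, it keeps $p_t$ bounded, so every action retains a density of order at least $\alpha^\theta$.
It also bounds the velocity $\nabla Q_t+\nabla p_t$ of the samples independently of $\alpha$.
Thus the rates below do not come from a hidden speed-up of time.

\subsection{Gradient Domination}

The next theorem shows that a policy with this regularity cannot be nearly stationary unless it is nearly optimal.

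\begin{theorem}[Gradient Domination]\label{thm:dom}
Let $0<q<1$, $\theta\ge d/2$, and $\tau\le1\le Z$.
Suppose that a smooth positive density $\pi$ and a smooth function $Q$ satisfy $|\nabla\sqrt p|^2\le Z$ and $|\nabla^2Q|\le Z$. Then
\[
D\ge\lambda\,G\max(G,\min p),\qquad\text{where }\lambda\triangleq c_0(\tau/Z)^\theta .
\]
If $\theta>d/2$, then also $\min p\ge\delta\triangleq(c_0\tau^\theta Z^{-d/2})^{2/(2\theta-d)}$.
The constant $c_0>0$ depends only on $d$ and on an upper bound for $\theta$.
\end{theorem}

The number of local maxima of $Q$ plays no role in $\lambda$, and their depth enters only polynomially through $Z$.
These two theorems apply beyond RL.
The following corollary covers objectives of the kind treated by mean-field Langevin dynamics \cite{chizat}, and replaces the logarithmic rate by a polynomial one.

\begin{corollary}\label{cor:concave}
Let $F$ be a concave differentiable functional of densities on $\TT^d$.
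Let $\pi_t$ be a smooth positive solution of (\ref{eq:flow}), where $\alpha$ is constant and $Q_t$ is the first variation of $F$ at $\pi_t$.
If (\ref{eq:assume}) holds and $\theta>d/2$, then $\sup F-F(\pi_t)\le\theta\alpha+1/(\lambda t)$.
\end{corollary}

\section{Tsallis Actor Flows in MDPs}

In this section, $0<q<1$ and $q>1-2/d$.
We take $L=\beta H$ and use the constants $Z$, $\lambda$, and $\delta$ of Theorems \ref{thm:lip} and \ref{thm:dom}.

\begin{theorem}[Global Convergence]\label{thm:conv}
For every $\beta$-smooth MDP and every constant $\alpha\le1/(\theta-1)$,
\[
\max_s\big(V^\star_\alpha(s)-V_t(s)\big)\le\min\Big\{\frac{4H^2}{\lambda t},\ 2H\cdot2^{-\lambda\delta t/(2H)}\Big\}.
\]
\end{theorem}

The linear rate $\lambda\delta$ has order $\alpha^{\theta+2\theta/(2\theta-d)}$, which is polynomial in $\alpha$.
The bound holds at every state and has no distribution mismatch coefficient.
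As in the analysis of the natural policy gradient \cite{agarwal}, this comes from combining monotone improvement with an average over the states visited by a comparator.

\subsection{Performance Error Bounds}

We now measure the error in the original MDP.

\begin{theorem}\label{thm:err}
Under the assumptions of Theorem \ref{thm:conv}, $\err(t)\le\theta H\alpha+4H^2/(\lambda t)$.
In particular, for $\eps\le1$ and $\alpha=\eps/(2\theta H)$, we have $\err(t)\le\eps$ whenever
\begin{equation}\label{eq:time}
t\ge\frac{8H^2}{c_0\eps}\Big(\frac{2HZ}{q\eps}\Big)^\theta=C(d,q)\,\beta^\theta H^{2\theta+2}\,\eps^{-1-\theta}.
\end{equation}
Moreover, the schedule $\alpha_t=\theta^{-1}(1+t)^{-1/(1+\theta)}$ gives $\err(t)\le Ct^{-1/(1+\theta)}$ for all $t>0$.
\end{theorem}

\section{Effect of Entropic Index}

We next show that the exponent in (\ref{eq:time}) is exact and that the range of indices can be enlarged only by its lower endpoint.

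\subsection{Escape from a Local Maximum}

A single family of bandits gives a lower bound for every index.

\begin{theorem}\label{thm:lower}
For each $q>0$, there is $c>0$ with the following property.
For every sufficiently small $\eps$, there is a $1$-smooth bandit on which, under every schedule,
\[
\err(t)>\eps\qquad\text{whenever}\qquad t\,\eps\exp_q(-c/\eps)\le c .
\]
\end{theorem}

The escape time is therefore governed by the tail of the $q$-exponential.
For $q<1$, the tail has order $\eps^\theta$, which matches (\ref{eq:time}).
For $q=1$, we recover the exponential time known from simulated annealing \cite{hks}.
For $q>1$, the tail is zero when $\eps$ is small, and no schedule ever succeeds.

\subsection{Collapse and the Critical Index}

Theorem \ref{thm:lower} favors small indices.
However, a small index also puts a weak penalty on concentration.

\begin{theorem}\label{thm:collapse}
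Let $0<q<1-2/d$. There are a $1$-smooth bandit and $\eps_0>0$ such that $\err(t)\ge\eps_0$ for every constant $\alpha>0$ and all $t$.
For small $\alpha$, a fixed amount of probability converges exponentially fast to a single suboptimal action.
\end{theorem}

The threshold $1-2/d$ is the classical critical exponent of fast diffusion.
The proof uses a cutoff estimate in the style of Herrero and Pierre \cite{hp}, and concentration in infinite time under a confining potential was studied in \cite{cgv}.
At the threshold itself, the constant of Theorem \ref{thm:lip} is infinite, but the learning time is still polynomial.

\begin{theorem}\label{thm:critical}
If $d\ge3$ and $q=1-2/d$, then $T_q(\eps)\le C\eps^{-1-d/2-d^2/4}$ for $\eps\le1$.
\end{theorem}

\subsection{Comparison of All Indices}

Together, these results give our main theorem.

\begin{theorem}[Classification]\label{thm:main}
Fix $d\ge1$, $\gamma\in(0,1)$, $\beta\ge1$, and $q>0$. For all sufficiently small $\eps$:
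\begin{enumerate}
\item If $1-2/d<q<1$, then $c\,\eps^{-(2-q)/(1-q)}\le T_q(\eps)\le C\eps^{-(2-q)/(1-q)}$.
\item If $q=1-2/d$, then $c\,\eps^{-1-d/2}\le T_q(\eps)\le C\eps^{-1-d/2-d^2/4}$.
\item If $q=1$, then $\exp(c/\eps)\le T_q(\eps)\le\exp\big(C\eps^{-1}\log(1/\eps)\big)$.
\item If $q>1$ or $q<1-2/d$, then $T_q(\eps)=\infty$.
\end{enumerate}
\end{theorem}

This gives a rule for choosing the index.
For $d\ge3$, no fixed index has a learning time of order below $\eps^{-1-d/2}$.
By (\ref{eq:time}), the choice $\theta=d/2+1/\log(1/\eps)$ attains $O(\eps^{-1-d/2}\log^{d/2}(1/\eps))$.
In the worst case, the index should thus be taken just above $1-2/d$.

An exponent proportional to $d$ is necessary even outside the Tsallis family.

\begin{prop}\label{prop:any}
For every sufficiently small $\eps$, there is a $1$-smooth bandit with the following property.
Let $\varphi$ be smooth on $(0,\infty)$ with $\varphi''>0$, and let $\pi_t$ be a smooth positive solution of $\partial_t\pi=-\dv\big(\pi\nabla(r-\varphi'(\pi))\big)$ with $\pi_0\equiv1$.
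Then $\err(t)\le\eps$ implies $t\ge c\,\eps^{-(d+1)/3}$, where $c$ depends only on $d$.
\end{prop}

\section{Conclusion}

We have shown that the entropic index decides whether an idealized reparameterized actor finds a global optimum.
Polynomial time is achieved exactly for $1-2/d\le q<1$, where the Tsallis entropy is exponentially faster than the SG entropy in the worst case.
Our results concern continuous time, an exact critic, and a policy class that can represent several modes.
They do not conflict with the good performance of $1<q<2$ reported in \cite{lee} for squashed Gaussian actors on particular tasks.
The exact exponent at $q=1-2/d$, the effect of slow annealing when $q<1-2/d$, and guarantees for sample-based updates remain open.

\appendix

\section{Tsallis Actor Flow}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
We first prove the inequalities for a positive classical solution.
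Let $P^\pi$ be the state transition matrix of $\pi$.
Differentiating $V_t=\int Q_t\pi_t+\alpha_tS_q(\pi_t)$ and integrating by parts gives
\[
\partial_tV_t=D_t+\dot\alpha_tS_q(\pi_t)+\gamma P^{\pi_t}\partial_tV_t .
\]
The first two terms are nonnegative and $(I-\gamma P^{\pi_t})^{-1}\ge I$ entrywise, so $\partial_tV_t\ge D_t$.
Hence $V_t\ge V_0=V^{\pi_0}\ge0$.
Since $S_q\le0$, we have $V_t\le V^{\pi_t}\le H$.
It follows that $|\nabla^jQ_t|\le\beta+\gamma\beta H=\beta H$.

For existence, fix $T$ and a H\"older continuous path $v_t(s)\in[-1,H+1]$.
Consider (\ref{eq:flow}) on $[0,T]$ with $Q^v=r+\gamma Pv_t$.
The maximum principle gives the a priori bounds $e^{-Ct}\le\pi_t\le e^{Ct}$, so the equation is uniformly parabolic.
By the classical theory of quasilinear equations in divergence form \cite[Chapter V]{lsu}, it has a unique classical solution $\pi^v$, whose H\"older norm in $(t,a)$ and gradient are bounded independently of $v$.
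For two paths, Kato's inequality gives
\[
\frac{d}{dt}\|\pi^v_t-\pi^{v'}_t\|_1\le\big\|\dv\big(\pi_t^{v'}\nabla(Q^v-Q^{v'})\big)\big\|_1\le C_T\|v_t-v'_t\|_\infty,
\]
where $C_T$ does not depend on the paths.
Map $v$ to the path $V^{\pi^v_t}_{\alpha_t}$, clipped to $[-1,H+1]$.
The value is Lipschitz in $\pi$ for the $L^1$ norm on densities bounded above and below.
Therefore the Picard iterates of this map are uniformly H\"older and converge to its unique fixed point.
As long as the clipping is inactive, the first paragraph shows that $V_t\in[0,H]$, so it never becomes active.
Smoothness follows by iterating the Schauder estimates.
\end{proof}

\section{Bandit with a Moving Reward}

\subsection{Proof of Self-Regularization}

We prove a more general estimate, which is also used at the critical index.

\begin{lemma}\label{lem:bern}
Assume (\ref{eq:assume}), and let $\pi_t$ be a smooth positive solution of (\ref{eq:flow}) on $[0,T]$. For a real number $n\ge2$, let
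\[
b(n)\triangleq\theta n(n-1)-(n-1)^2-\tfrac14n^2(d-1).
\]
If $b(n)p^{1-2/n}\ge\kappa>0$ on $[0,T]\times\TT^d$, then $|\nabla p^{1/n}|^2\le W\triangleq\max(1,3d\theta L/\kappa)$ there.
\end{lemma}

\begin{proof}
From (\ref{eq:pressure}) and (\ref{eq:flow}),
\[
\partial_tp=\frac p\theta\Delta(p+Q)-\nabla p\cdot\nabla(p+Q)+\frac{\dot\alpha}{\alpha}p .
\]
Put $u=p^{1/n}$ and $w=|\nabla u|^2$. Then
\begin{equation}\label{eq:u}
\partial_tu=\frac{u^n}\theta\Delta u+\Big(\frac{n-1}\theta-n\Big)u^{n-1}w-\nabla Q\cdot\nabla u+\frac un\Big(\frac{\Delta Q}\theta+\frac{\dot\alpha}\alpha\Big).
\end{equation}
Initially $w=0$.
Suppose that $w$ reaches $W$ for the first time at some point.
At this point, $\partial_tw\ge0$, $\nabla w=0$, and $\Delta w\le0$.
The second condition says that $\nabla u\neq0$ lies in the kernel of $\nabla^2u$, so $|\Delta u|\le\sqrt{d-1}\,|\nabla^2u|$.
The third says that $\nabla u\cdot\nabla\Delta u\le-|\nabla^2u|^2$.
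Applying $\nabla u\cdot\nabla$ to (\ref{eq:u}) and using $\dot\alpha\le0$, we obtain
\begin{align*}
\tfrac12\partial_tw\le{}&\frac1\theta\Big(-u^n|\nabla^2u|^2+n\sqrt{d-1}\,u^{n-1}W|\nabla^2u|\Big)+(n-1)\Big(\frac{n-1}\theta-n\Big)u^{n-2}W^2\\
&-\nabla^2Q(\nabla u,\nabla u)+\frac{W\Delta Q+u\nabla u\cdot\nabla\Delta Q}{n\theta}.
\end{align*}
Maximizing over $|\nabla^2u|$ bounds the first line by $-b(n)u^{n-2}W^2/\theta\le-\kappa W^2/\theta$.

Since $\max\pi\ge1$, we have $\min p\le\tau\le1$.
The torus has diameter $\sqrt d/2$ and $W\ge1$, so $u\le(1+\sqrt d/2)\sqrt W$.
Using $|\Delta Q|,|\nabla\Delta Q|\le\sqrt dL$ and $n\theta\ge2$, the second line is at most $(1+\sqrt d/2)^2LW\le\frac94dLW$.
As $\kappa W/\theta\ge3dL$, we get $\partial_tw<0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Apply Lemma \ref{lem:bern} with $n=2$ and $\kappa=b(2)=2\theta-d$, and note that $Z\ge L\ge1$.
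\end{proof}

\subsection{Proof of Gradient Domination}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Here, constants depend only on $d$ and an upper bound for $\theta$.
After adding a constant, we may take $\xi=Q+p$. Let $\bar\xi=\int\xi$.
The potential estimate \cite[Lemma 7.16]{gt}, on the unit cube centered at $x$, states that
\[
|\xi(x)-\bar\xi|\le C\int|\nabla\xi(y)|\,|x-y|^{1-d}dy .
\]
The kernel is integrable.
Hence, by the Cauchy-Schwarz inequality, every probability density $\nu$ satisfies
\begin{equation}\label{eq:pot}
\int(\xi-\bar\xi)^2\nu\le CD\sup_y\frac1{\pi(y)}\int\nu(x)|x-y|^{1-d}dx .
\end{equation}
We show that the supremum is at most $C(Z/\tau)^\theta$ for two choices of $\nu$.

\textit{Step 1: the policy itself.}
The Lipschitz bound gives $p(y)\le2p(x)+2Z|x-y|^2$. Therefore
\[
\frac{\pi(x)}{\pi(y)}=\Big(\frac{p(y)}{p(x)}\Big)^\theta\le4^\theta\Big(1+(Z/\tau)^\theta|x-y|^{2\theta}\pi(x)\Big).
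\]
Multiply by $|x-y|^{1-d}$ and integrate over $x$.
Since $2\theta+1-d>0$, $\int\pi=1$, and $Z/\tau\ge1$, the claim holds for $\nu=\pi$.

\textit{Step 2: a ball around an arbitrary action.}
Fix $x_0$, and let $B$ be the ball around $x_0$ of radius
\begin{equation}\label{eq:ball}
\rho\triangleq\frac1{4\sqrt d}\sqrt{p(x_0)/Z}.
\end{equation}
Since $\min p\le1$, we have $\sqrt p\le(1+\sqrt d/2)\sqrt Z$, so $\rho<1/2$.
Let $\nu$ be uniform on $B$.
Treating the cases $|x_0-y|\ge2\rho$ and $|x_0-y|<2\rho$ separately gives
\[
\int\nu(x)|x-y|^{1-d}dx\le C(\rho+|x_0-y|)^{1-d}.
\]
The Lipschitz bound gives $1/\pi(y)\le C(Z/\tau)^\theta(\rho+|x_0-y|)^{2\theta}$.
The claim follows again from $2\theta+1-d>0$.

In both cases, (\ref{eq:pot}) is thus at most $\eta^2\triangleq C(Z/\tau)^\theta D$.
On $B$, we have $\frac9{16}p(x_0)\le p\le2p(x_0)$.
The linear part of $Q$ averages to zero on $B$, so the average of $Q$ is at least $Q(x_0)-Z\rho^2/2\ge Q(x_0)-p(x_0)/32$.
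Consequently,
\[
Q(x_0)+\tfrac12p(x_0)\le\int\xi\nu\le\psi\triangleq\bar\xi+\eta .
\]
Since $x_0$ is arbitrary, the function $\bar p\triangleq\psi-Q$ satisfies
\begin{equation}\label{eq:pbar}
\bar p\ge p/2\quad\text{everywhere},\qquad\int\pi(\bar p-p)^2=\int\pi(\psi-\xi)^2\le4\eta^2 .
\end{equation}

\textit{Step 3: duality.}
For $y>0$, let
\[
\Phi(y)\triangleq\max_{x\ge0}\big(\alpha\theta x^q-yx\big)=\frac{\tau^\theta y^{1-\theta}}{\theta-1}.
\]
For $y=p$, the maximizer is $\pi=-\Phi'(p)$.
Every density $\pi'$ satisfies $\int Q\pi'+\alpha\theta\int(\pi')^q\le\psi+\int\Phi(\bar p)$.
For $\pi'=\pi$, the left side equals $\psi+\int[\Phi(p)+(p-\bar p)\pi]$. Hence
\[
G\le\int\big[\Phi(\bar p)-\Phi(p)-\Phi'(p)(\bar p-p)\big].
\]
On $[p/2,\infty)$, we have $-2^\theta\pi\le\Phi'<0$ and $\Phi''\le\theta2^{\theta+1}\pi/p$.
By (\ref{eq:pbar}), the integrand is therefore at most both $2^\theta\pi|\bar p-p|$ and $\theta2^\theta\pi(\bar p-p)^2/p$.
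This gives $G\le2^{\theta+1}\eta$ and $G\min p\le\theta2^{\theta+2}\eta^2$, which proves the first assertion.

Finally, take $x_0$ to be a minimizer of $p$. Then
\begin{equation}\label{eq:mass}
1\ge\int_B\pi\ge c\Big(\frac\tau{\min p}\Big)^\theta\Big(\frac{\min p}Z\Big)^{d/2},
\end{equation}
which gives $\min p\ge\delta$ when $\theta>d/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:concave}]
Let $e(t)=\sup(F+\alpha S_q)-(F+\alpha S_q)(\pi_t)$.
Concavity of $F$ gives $e(t)\le G_t$.
By Theorems \ref{thm:lip} and \ref{thm:dom}, $\dot e=-D_t\le-\lambda e^2$, so $e(t)\le1/(\lambda t)$.
The claim follows from $-\theta\le S_q\le0$.
\end{proof}

\section{Tsallis Actor Flows in MDPs}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Proposition \ref{prop:basic} and Theorems \ref{thm:lip} and \ref{thm:dom}, we have $D_t\ge\lambda G_t^2$ and $D_t\ge\lambda\delta G_t$ at every state.
Let $e(t)=\max_s(V^\star_\alpha(s)-V_t(s))$.
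For any policy $\pi'$, the Bellman equation gives
\[
(I-\gamma P^{\pi'})(V^{\pi'}_\alpha-V_t)=\int Q_t\pi'+\alpha S_q(\pi')-V_t\le G_t .
\]
Thus $V^{\pi'}_\alpha-V_t\le HRG_t$, where $R=(1-\gamma)(I-\gamma P^{\pi'})^{-1}$ is a stochastic matrix that does not depend on $t$.
Average over $t\in[t_0,t_1]$, use $V_t\le V_{t_1}$, and take the supremum over $\pi'$:
\[
e(t_1)\le H\max_s\frac1{t_1-t_0}\int_{t_0}^{t_1}G_t(s)\,dt .
\]
At every state, $\int_{t_0}^{t_1}D_t(s)\,dt\le V_{t_1}(s)-V_{t_0}(s)\le e(t_0)$.
The two lower bounds on $D_t$ now give, respectively,
\begin{equation}\label{eq:rec}
e(t_1)\le H\sqrt{\frac{e(t_0)}{\lambda(t_1-t_0)}},\qquad e(t_1)\le\frac{He(t_0)}{\lambda\delta(t_1-t_0)} .
\end{equation}
Let $M=\sup_{t\le T}te(t)$.
The first inequality with $t_0=t_1/2$ gives $M\le2H\sqrt{M/\lambda}$, so $M\le4H^2/\lambda$.
The second shows that $e$ is halved in time $2H/(\lambda\delta)$.
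Since $e(0)\le H$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:err}]
From $S_q\ge-\theta$, we get $V^\star\le V^\star_\alpha+\theta H\alpha$.
Together with $V^{\pi_t}\ge V_t$ and Theorem \ref{thm:conv}, this proves the first bound.
The stated $\alpha$ has $\tau=q\eps/(2H)$, which gives (\ref{eq:time}).

For the schedule, let $\mu=1/(1+\theta)$ and $\bar e(t)=\max_s(V^\star(s)-V_t(s))\ge\err(t)$.
Let $\lambda_t$ be the value of $\lambda$ at time $t$, which is decreasing.
As above, $V^{\pi'}-V_t\le HRG_t+\theta H\alpha_t$.
Averaging over $[t/2,t]$ gives
\[
\bar e(t)\le\theta H\alpha_{t/2}+H\sqrt{\frac{2\bar e(t/2)}{t\lambda_t}} .
\]
For $t\ge1$, we have $t\lambda_t\ge ct^{1-\theta\mu}=ct^\mu$, and for $t\le1$ we have $\bar e(t)\le H$.
Hence $M=\sup_{t\le T}t^\mu\bar e(t)$ satisfies $M\le C+C\sqrt M$, and so $M$ is bounded independently of $T$.
\end{proof}

\section{Effect of Entropic Index}

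In a bandit, $\nabla Q_t=\nabla r$ and $\err(t)\ge\max r-\int r\pi_t$.

\subsection{Escape from a Local Maximum}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix smooth even functions $\phi_0,\phi_1,\chi:\TT\to[0,1]$ such that
\begin{itemize}
\item $\phi_0=1$ on $[0,0.1]$ and $\phi_0=0$ on $[0.2,0.5]$,
\item $\phi_1=0$ on $[0,0.3]$ and $\phi_1=1$ on $[0.4,0.5]$,
\item $\chi=1$ on $[0,0.2]$, $\chi=0$ on $[0.3,0.5]$, and $|\chi'|\le20$.
\end{itemize}
Let $x$ be the first coordinate of the action, let $\omega=40\eps\le h/2$, and set
\[
r=(h-\omega)\phi_0(x)+h\phi_1(x).
\]
The absolute constant $h\in(0,1]$ is chosen so that the bandit is $1$-smooth.
By uniqueness, $\pi_t$ is an even function of $x$ alone.
It satisfies $\partial_t\pi=-\partial_xj[\pi]$, with the flux
\[
j[\pi]\triangleq\pi r'-\alpha_tq\pi^{q-1}\partial_x\pi,
\]
which vanishes at $x=0$.

The function $g=h-r-\omega\chi$ is nonnegative, vanishes on $[0,0.1]$, and is at least $h/2$ on $[0.2,0.3]$.
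Let $\ell>0$ satisfy $\exp_q(-\ell)=1/2$, and define
\[
\underline\pi_t\triangleq\exp_q\Big(-\frac g{q\alpha_t}-\chi\min\Big\{\frac\omega{q\alpha_t},\ell\Big\}\Big).
\]
This function is continuous, is at most one, is nonincreasing in $t$, and is at least $1/2$ on $[0,0.1]$.
Where it is positive, $r-\alpha_tq\ln_q\underline\pi_t=h-(\omega-q\alpha_t\ell)_+\chi$, and so
\[
j[\underline\pi_t]=-(\omega-q\alpha_t\ell)_+\,\chi'\,\underline\pi_t .
\]
On $[0,1/2]$, this is nonzero only if $q\alpha_t<\omega/\ell$ and $x\in[0.2,0.3]$. Therefore
\[
j[\underline\pi_t]\le J\triangleq20\,\omega\exp_q\big(-h\ell/(2\omega)\big).
\]

We compare cumulative masses. For $\zeta>0$ and $x\in[0,1/2]$, let
\[
U(x,t)=\int_0^x(\pi_t-\underline\pi_t)+(J+\zeta)t+\zeta .
\]
Then $U>0$ when $t=0$, when $x=0$, and when $x=1/2$, because $\int_0^{1/2}\pi_t=1/2$.
Suppose that $U$ first vanishes at $(x_0,t_0)$.
Since $x_0$ is an interior minimum, $\underline\pi=\pi>0$ there.
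Thus $\underline\pi_{t_0}$ is smooth near $x_0$ and $\partial_x\pi\ge\partial_x\underline\pi$ at this point.
It follows that $j[\pi]\le j[\underline\pi]\le J$, so $\int_0^{x_0}\pi_t+(J+\zeta)t$ has a positive time derivative at $t_0$.
As $\underline\pi_t$ is nonincreasing, $U(x_0,t)<0$ just before $t_0$, which is a contradiction.

Letting $\zeta\to0$, the set $\{|x|\le0.1\}$ has probability at least $0.1-2Jt$.
On this set, $r=\max r-\omega$.
Hence $\err(t)\ge\omega/20=2\eps$ whenever $Jt\le1/40$.
\end{proof}

\subsection{Collapse}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Take a smooth reward with $0\le r\le\max r=h$ and $r(a)=h(1-|a|^2)/2$ for $|a|\le1/4$.
A small scale factor $h$ makes the bandit $1$-smooth.
Let $\chi:\mathbb{R}^d\to[0,1]$ be a smooth nonzero function supported in the unit ball.
Put $\rho_t=e^{-ht}/4$ and $\chi_t(a)=\chi(a/\rho_t)$.
Since $\nabla r=-ha$ on the support of $\chi_t$, we have $\partial_t\chi_t+\nabla r\cdot\nabla\chi_t=0$.
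By H\"older's inequality,
\[
\frac d{dt}\int\chi_t\pi_t=\alpha\int\pi_t^q\Delta\chi_t\ge-C\alpha\rho_t^{-2}\int_{|a|\le\rho_t}\pi_t^q\ge-C\alpha\rho_t^{d(1-q)-2}.
\]
The last exponent is positive, so the right side is integrable in time.
Thus there are constants $\bar\alpha,m>0$ such that, for $\alpha\le\bar\alpha$, the ball of radius $\rho_t$ has probability at least $m$ at all times.
Then $\err(t)\ge mh/2$.

Now let $\alpha>\bar\alpha$.
The function $\xi=r-\alpha q\ln_q\pi$ solves $\partial_t\xi=\alpha q\pi^{q-2}\dv(\pi\nabla\xi)$ and starts from $r$.
The maximum principle gives $\xi\le h$, and so $\pi_t\ge\exp_q(-h/(q\bar\alpha))>0$.
The ball of radius $1/4$ therefore keeps a probability bounded below independently of $\alpha$ and $t$.
\end{proof}

\subsection{Critical Index}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Here $\theta=d/2$. Let $\alpha$ be constant with $\tau\le1$, put $L=\beta H$, and fix a state.
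We prove that $|\nabla\sqrt{p_t}|^2\le C\alpha^{-\theta}$ for all $t$.

\textit{Step 1: the mass at high densities.}
Let $\Gamma(0)=0$ and $\Gamma'(x)=(\min(x,2)-1)_+$.
Then $0\le\Gamma(x)\le x$, and $\Gamma(x)\ge x/4$ for $x\ge2$.
The function $\Psi(x)=x\Gamma'(x)-\Gamma(x)$ satisfies $0\le\Psi\le\frac32\Gamma'$, and $\Psi=\frac32$ on $[2,\infty)$.
For a level $k>0$, define
\[
E(k,t)=k\int\Gamma(\pi_t/k),\qquad N=-k\,\partial_kE=k\int\Psi(\pi_t/k).
\]
Let $f=\Gamma'(\pi_t/k)$, and let $v$ be the volume of $\{\pi_t>k\}$.
Integration by parts gives
\[
\partial_tE=-\alpha\int\nabla f\cdot\nabla\pi_t^q-k\int\Psi(\pi_t/k)\Delta Q_t\le-c\alpha k^q\int|\nabla f|^2+CN .
\]
For $k\ge4$, we have $v\le1/4$, so $f$ vanishes on most of the torus.
The H\"older and Sobolev-Poincar\'e inequalities then give $N/k\le\frac32\int f\le Cv^{1/2+1/d}\|\nabla f\|_2$.
Since $1+2/d=2-q$, we obtain, when $N>0$,
\begin{equation}\label{eq:E}
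\partial_tE\le-c\alpha N^2(kv)^{q-2}+CN .
\end{equation}

For $\sigma\in(0,1]$, let $K=4e^{1/\sigma}$ and $A(k)=\sigma\log(1+K/k)$.
We have $E\le1<A$ for $k\le4$, and $E=0$ for $k\ge\max\pi_t$.
In particular, $E<A$ at $t=0$.
Suppose that $E$ first touches $A$, necessarily at some $k>4$.
Tangency gives $N=-kA'(k)=\sigma K/(k+K)\in(0,\sigma]$.
Moreover, $-\partial_kE\ge\frac32v$ at all levels in $[k/4,k/2]$, so
\[
\tfrac38kv\le E(k/4,t)-E(k,t)\le A(k/4)-A(k)=\sigma\log\frac{k+4K}{k+K}\le3N .
\]
Thus (\ref{eq:E}) yields $\partial_tE\le N(C-c\alpha\sigma^{q-1})$.
This is negative if $\sigma$ is a small enough constant times $\alpha^\theta$, which is a contradiction.
For this $\sigma$, we conclude that
\begin{equation}\label{eq:tail}
E(k,t)\le A(k)\le K/k\quad\text{for all }k,t,\qquad\log K\le C\alpha^{-\theta}.
\end{equation}

\textit{Step 2: a gradient bound with a logarithmic loss.}
Fix $T$, let $p_*$ be the minimum of $p$ on $[0,T]\times\TT^d$, and put $Y=\max(1,\log(1/p_*))$ and $n=2+1/Y$.
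Since $\theta=d/2$ and $d\ge3$,
\[
b(n)=\tfrac14(n-2)\big((d-3)n+2\big)\ge\frac1{2Y},\qquad p^{1-2/n}\ge e^{-1/2}.
\]
For $u=p^{1/n}$, Lemma \ref{lem:bern} gives $|\nabla u|^2\le CY$, and hence $u\le C\sqrt Y$.
Then $u^{n-2}\le C$, and
\[
|\nabla\sqrt p|^2=\tfrac14n^2u^{n-2}|\nabla u|^2\le Z\triangleq CY,
\]
where we take $C\ge L$.

\textit{Step 3: closing the estimate.}
At a time and point where $p=p_*$, take the ball $B$ of (\ref{eq:ball}).
On $B$, we have $\pi\ge2k$ for $k=\frac12(\tau/(2p_*))^\theta$.
By (\ref{eq:mass}), $\int_B\pi\ge c(\tau/Z)^\theta$.
Therefore (\ref{eq:tail}) gives $c(\tau/Z)^\theta\le E(k,t)\le K/k$, that is,
\[
p_*^{-\theta}\le CKY^\theta\tau^{-2\theta}.
\]
Taking logarithms gives $Y\le C\alpha^{-\theta}+\log Y$.
So $Z\le C\alpha^{-\theta}$, independently of $T$ and of the state.

Theorem \ref{thm:dom} now gives $D_t\ge\lambda G_t^2$ with $\lambda=c\alpha^{\theta+\theta^2}$.
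This is all that was used for the first inequality in (\ref{eq:rec}), so $\err(t)\le\theta H\alpha+4H^2/(\lambda t)$.
Taking $\alpha=\eps/(2\theta H)$ completes the proof.
\end{proof}

\subsection{Comparison of All Indices}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $q<1$ and $x\ge0$, we have $\exp_q(-x)=(1+x/\theta)^{-\theta}$, and $1+\theta=(2-q)/(1-q)$.
For $q>1$, we have $\exp_q(-x)=0$ when $x\ge1/(q-1)$.
All lower bounds therefore follow from Theorems \ref{thm:lower} and \ref{thm:collapse}.
The upper bounds for $q<1$ are Theorems \ref{thm:err} and \ref{thm:critical}.

For $q=1$, the argument is standard.
Let $\pi^+\propto e^{Q_t/\alpha}$, so that $G_t=\alpha\,\mathrm{KL}(\pi_t\|\pi^+)$ and $D_t=\alpha^2\int\pi_t|\nabla\log(\pi_t/\pi^+)|^2$.
The uniform density satisfies a log-Sobolev inequality, and a tilt of oscillation at most $H/\alpha$ worsens its constant by a factor of at most $e^{H/\alpha}$ \cite{hs}.
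Hence $D_t\ge c\alpha e^{-H/\alpha}G_t$.
The second inequality in (\ref{eq:rec}) then holds with $c\alpha e^{-H/\alpha}$ in place of $\lambda\delta$.
The policy that is uniform on a ball of radius $\alpha<1/2$ around an optimal action shows that $V^\star-V^\star_\alpha\le C\alpha\log(1/\alpha)$.
Taking $\alpha=c\eps/\log(1/\eps)$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Subtracting an affine function does not change the flow, so assume $\varphi(1)=\varphi'(1)=0$. Then $\varphi\ge0$.
Let $\chi:\mathbb{R}^d\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$.
Set $r(a)=2\eps\chi(a/\rho)$, where $\rho=C\eps^{1/3}$ makes the bandit $1$-smooth.

The function $\xi=r-\varphi'(\pi)$ solves $\partial_t\xi=\varphi''(\pi)\dv(\pi\nabla\xi)$ and stays nonnegative by the maximum principle.
Hence $\pi_t\le1$ wherever $r=0$.
The objective $\int r\pi_t-\int\varphi(\pi_t)$ has derivative $D_t=\int\pi_t|\nabla\xi|^2$, is initially nonnegative, and is at most $2\eps$.
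Thus $\int_0^\infty D_t\,dt\le2\eps$.

Take a cutoff $\tilde\chi$ with values in $[0,1]$ that equals one for $|a|\le\rho$, vanishes for $|a|\ge2\rho$, and has $|\nabla\tilde\chi|\le2/\rho$.
Then $m(t)=\int\tilde\chi\pi_t$ satisfies
\[
\dot m=\int\pi_t\nabla\tilde\chi\cdot\nabla\xi\le C\rho^{d/2-1}\sqrt{D_t},\qquad\text{so}\qquad m(t)\le C\rho^d+C\rho^{d/2-1}\sqrt{\eps t}.
\]
If $\err(t)\le\eps$, then $m(t)\ge1/2$.
For small $\eps$, this forces $t\ge c\rho^{2-d}/\eps=c\,\eps^{-(d+1)/3}$.
\end{proof}

\end{document}
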